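\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Le}{\mathcal{L}_{\mathsf{e}}}
\newcommand{\Lr}{\mathcal{L}_{\mathsf{r}}}
\newcommand{\phie}{\varphi_{\mathsf{e}}}
\newcommand{\phir}{\varphi_{\mathsf{r}}}
\newcommand{\mue}{\mu_{\mathsf{e}}}
\newcommand{\mur}{\mu_{\mathsf{r}}}
\newcommand{\G}{\mathrm{G}_m}

\title{Common Optimal Plays and the Equivalence of\\ Example and Rado Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several classical losses over examples are known to have an equivalent over
\textit{Rademacher observations} (rados). \citet{n15} explained this with two
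games, and gave a necessary and sufficient condition for their values to differ
by a constant. We first give a short proof of his theorem, the same for smooth
and non-smooth games, that uses only the definitions of a minimum and of a
convex function. It passes through a third equivalent condition: \textit{the
marginals of an optimal play over rados are an optimal play over examples}.
Second, we show that the strict convexity which the original argument tacitly
assumes in the differentiable case holds automatically.
\end{abstract}

\section{Introduction}

A linear classifier can be learned from sums of label-signed examples, called
\textit{rados}, in place of the examples themselves. The logistic loss over
examples is an increasing function of the exponential loss over rados
\citep{npf}, and the square loss is related in the same way to a mean-variance
criterion \citep{n15,pnhc}. \citet{n15,n16} placed such identities in one
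theory. Each loss comes from a game with a convex \textit{generator}, and the
central result, the first theorem of \citet[Section 2]{n15}, characterises the
couples of generators whose games have the same value up to a constant.

The only proof we know of is the original one (we refer throughout to the
appendix of the 2015 version), and it raises two issues. The first is the work
involved. Differentiable generators are handled by computing both values with
convex conjugates and differentiating through a Lagrange multiplier. The others
get a separate argument based on optimality conditions, and a symmetrisation
lemma is invoked to exclude mixed couples. The second is that two steps are left
open. The differentiable case inverts the derivatives of the generators, which
presumes strict convexity. The other case infers, from a supergradient common to
both values at a point, that $0$ is a generalised gradient of their difference.
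This is not valid pointwise: $t-|t|$ and $-|t|$ share the supergradient $0$ at
the origin, and their difference is $t$. A global argument is needed. One can be
imported from \citet[Corollary 9 of the arXiv version]{gn}, who show that
functions whose subdifferentials intersect everywhere differ by a constant,
using continuity on segments and a countable set of exceptional points.

We make two contributions. The first is a self-contained proof of the theorem as
a cycle of three short implications. It has no case distinction on smoothness,
no conjugate, no multiplier and no derivative, and it needs neither the
symmetrisation lemma nor an imported integration theorem. Its ingredients are
classical, and we claim only their arrangement. That a minimiser is a
supergradient of the value is the easy half of the envelope theorem. The
converse is the inversion rule for subgradients \citep[Theorem 23.5]{r70}, which
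we prove directly in the scalar form we need. Recovering a function from its
subgradients by sums along a chain of points goes back at least to \citet{r66},
and the two-sided bound we sum is the payment sandwich of auction theory
(\citealp{my}; see \citealp{ah} for a discussion of its proofs).

The second contribution goes beyond what the original argument covers. We show
that when two differentiable generators are proportionate, the example generator
\textit{must} be strictly convex. Our proof of the main theorem does not use
this fact.

$\S$\ref{secgames} presents the games and the results, and $\S$\ref{seccon}
concludes. Proofs are in an appendix, starting page \pageref{secapp}.

\section{Games, optimal plays and equivalent losses}\label{secgames}

We work with an arbitrary vector $z\in\R^m$; in learning, $z_i$ is the margin of
the classifier on example $i$. Let $[m]=\{1,\dots,m\}$. The generators
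$\phie,\phir:\R\to\R\cup\{+\infty\}$ are convex. We allow the value $+\infty$ to
include the entropy and indicator generators of \citet{n15}, and we do not need
lower semicontinuity. Let $\G\in\{0,1\}^{m\times 2^m}$ have as columns the
indicator vectors of the subsets $I\subseteq[m]$, so that
$(\G q)_i=\sum_{I\ni i}q_I$ is the $i$-th \textit{marginal} of $q$. For
$\mue,\mur>0$, the payoffs of the example game and of the rado game are
\begin{align}
\Le(p,z) &= p^\top z+\mue\sum_{i\in[m]}\phie(p_i),
   & p&\in\R^m, \label{gamee}\\
\Lr(q,z) &= (\G q)^\top z+\mur\sum_{I\subseteq[m]}\phir(q_I),
   & q&\in\R^{2^m},\ \textstyle\sum_I q_I=1. \label{gamer}
\end{align}
Their minima over $p$ and $q$ are the \textit{values} $\Le^*(z)$ and $\Lr^*(z)$,
and a minimiser is an \textit{optimal play} at $z$. As in \citet{n15}, both
minima are assumed finite and attained for every $z$. We write $p^*(z)$ and
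$q^*(z)$ for optimal plays, chosen \textit{arbitrarily} when there are several.
The values are concave, so $\partial$ is taken in the concave sense:
$u\in\partial V(z)$, or $u$ is a \textit{supergradient} of $V$ at $z$, when
\[
V(y)\le V(z)+u^\top(y-z)\qquad\text{for all } y\in\R^m .
\]

\begin{definition}[\citealp{n15}]
The generators are \textbf{proportionate} if every $m>0$ admits
$(\mue,\mur)$ for which $\Le^*-\Lr^*$ is constant on $\R^m$.
\end{definition}

Example and rado losses are increasing transforms of $-\Le^*$ and $-\Lr^*$, so
proportionate generators give losses with the same minimising classifiers.

\begin{theorem}\label{thmmain}
Fix $m$, $\mue$, $\mur$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\Le^*-\Lr^*$ is constant;
\item[(ii)] for all $z$, $p^*(z)\in\partial\Lr^*(z)$ and
$\G q^*(z)\in\partial\Le^*(z)$;
\item[(iii)] for all $z$, $\G q^*(z)$ is an optimal play of the example game
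at $z$.
\end{enumerate}
In particular, if the example game has unique optimal plays, then (i) holds iff
$p^*(z)=\G q^*(z)$ for all $z$.
\end{theorem}
\noindent(Proof in Appendix, Subsection \ref{proofmain}.)
Applied to each $m$, the equivalence of (i) and (ii) is Nock's characterisation
of proportionate generators. The last sentence is his criterion for
differentiable generators, in the setting where he defines $p^*(z)$ as
\textit{the} minimiser and computes it by inverting $\phie'$. It holds in fact
whenever $\phie$ is strictly convex on its domain, with no smoothness required
of either generator.

When optimal plays are not unique, (iii) is the right form of the identity
$p^*=\G q^*$. For instance, if both generators are $0$ on $[0,1]$ and $+\infty$
elsewhere, both values equal $\sum_i\min\{0,z_i\}$, yet at $z=0$ every
$p\in[0,1]^m$ and every probability vector $q$ is optimal. One may ask whether
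such ties can occur for differentiable generators with affine pieces. They
cannot.

\begin{lemma}\label{lemties}
If $\phie,\phir:\R\to\R$ are differentiable and proportionate, then $\phie$ is
strictly convex.
\end{lemma}
\noindent(Proof in Appendix, Subsection \ref{proofties}.)
The criterion for differentiable generators therefore holds to the letter, even
if uniqueness is not presumed.

\begin{corollary}\label{cordiff}
Differentiable generators $\phie,\phir:\R\to\R$ are proportionate iff every
$m>0$ admits $(\mue,\mur)$ for which $p^*(z)=\G q^*(z)$ for all $z$.
\end{corollary}
\noindent(Proof in Appendix, Subsection \ref{proofdiff}.)

\section{Conclusion}\label{seccon}

The example and rado games have the same value, up to a constant, exactly when
taking marginals sends optimal plays to optimal plays. The reason is that both
values are then trapped between the same two Riemann sums. The proof of Theorem
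\ref{thmmain} uses neither the entries of $\G$ nor the form of the rado penalty
and constraint. It applies unchanged to any game whose payoff is affine in $z$,
such as one played over a subset of the rados, as long as its minimum is finite
and attained.

\newpage
\section*{Appendix --- Table of contents}\label{secapp}

\noindent\textbf{Proofs}\hrulefill Pg \pageref{proofs}\\
Proof of Theorem \ref{thmmain}\hrulefill Pg \pageref{proofmain}\\
Proof of Lemma \ref{lemties}\hrulefill Pg \pageref{proofties}\\
Proof of Corollary \ref{cordiff}\hrulefill Pg \pageref{proofdiff}

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{thmmain}}\label{proofmain}

If $p$ is optimal at $z$, then
$\Le^*(y)\le\Le(p,y)=\Le^*(z)+p^\top(y-z)$ for every $y$, and likewise in the
rado game. So for any optimal plays $p,q$ at $z$,
\begin{equation}\label{env}
p\in\partial\Le^*(z),\qquad \G q\in\partial\Lr^*(z).
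\end{equation}

\noindent\textbf{(i) $\Rightarrow$ (ii).}
Functions that differ by a constant have the same supergradients, so (ii) is
\eqref{env}.

\medskip
\noindent\textbf{(ii) $\Rightarrow$ (iii).}
We show that any $u\in\partial\Le^*(z)$ is optimal at $z$. The example game is a
sum of $m$ separate scalar games, and varying $z_i$ alone shows that $u_i$ is a
supergradient of the value of the $i$-th. So we may take $m=1$. Let $p$ be
optimal at $z$, and suppose $p\ne u$. For $\varepsilon>0$, let $p'$ be optimal
at $w=z+\varepsilon(p-u)$. By \eqref{env} and the assumption on $u$,
\[
p'\,(w-z)\ \le\ \Le^*(w)-\Le^*(z)\ \le\ u\,(w-z).
\]
Thus $(u-p')(p-u)\ge0$, that is, $u$ lies between $p'$ and $p$. By convexity,
\[
\Le(u,w)\le\max\{\Le(p',w),\,\Le(p,w)\}=\Le(p,w).
\]
Letting $\varepsilon\to0$ gives $\Le(u,z)\le\Le(p,z)$, so $u$ is optimal.

\medskip
\noindent\textbf{(iii) $\Rightarrow$ (i).}
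By \eqref{env} and (iii), $s(x)=\G q^*(x)$ is a supergradient of \textit{both}
values at every $x$. So each $V\in\{\Le^*,\Lr^*\}$ satisfies
$s(x+d)^\top d\le V(x+d)-V(x)\le s(x)^\top d$. Take $d=z/N$ and sum over
$x=0,d,\dots,(N-1)d$:
\[
\sum_{k=1}^{N}s(kd)^\top d\ \le\ V(z)-V(0)\ \le\ \sum_{k=0}^{N-1}s(kd)^\top d .
\]
The two bounds do not depend on $V$, and they differ by
$(s(0)-s(z))^\top z/N$, which tends to $0$ as $N\to\infty$. Hence
$\Le^*(z)-\Le^*(0)=\Lr^*(z)-\Lr^*(0)$ for all $z$, which is (i).

\medskip
Finally, if $p^*(z)$ is the only optimal play, (iii) reads
$p^*(z)=\G q^*(z)$. \qed

\subsection{Proof of Lemma \ref{lemties}}\label{proofties}

Take $m=2$, with $\mue,\mur$ for which (i) holds. The functions $h=\mue\phie'$
and $g=\mur\phir'$ are nondecreasing and continuous, being derivatives of
differentiable convex functions. We must show that $h$ is injective. Write a
rado play as a table $(q_{ij})_{i,j\in\{0,1\}}$ of total $1$, with marginals
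$(q_{10}+q_{11},\,q_{01}+q_{11})$. A play $p$ is optimal at $z$ iff
$(h(p_1),h(p_2))=-z$, and a table $q$ is optimal at $z$ iff, for some $\lambda$,
\begin{equation}\label{kkt}
g(q_{ij})=\lambda-iz_1-jz_2\qquad\text{for all } i,j .
\end{equation}
Optimal plays exist for every $z$, so $h$ is onto $\R$ and $g$ is not constant.
Since the choice of $q^*$ in Theorem \ref{thmmain} is arbitrary, (iii) applies
to every optimal table.

\medskip
\noindent\textbf{Step 1: each $p\in\R^2$ is the vector of marginals of a table
optimal at $-(h(p_1),h(p_2))$.}
The tables with marginals $p$ form a line with direction $((-1)^{i+j})_{ij}$.
Along it, $g(q_{00})+g(q_{11})-g(q_{01})-g(q_{10})$ is continuous and tends to
$\pm2(\sup g-\inf g)\neq0$ at the two ends, so it vanishes somewhere. There,
\eqref{kkt} holds with $\lambda=g(q_{00})$, $z_1=\lambda-g(q_{10})$ and
$z_2=\lambda-g(q_{01})$. By (iii), $p$ is optimal at this $z$, so
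$z=-(h(p_1),h(p_2))$.

\medskip
\noindent\textbf{Step 2: $h$ is injective.}
Otherwise some level set $h^{-1}(\tau)$ is an interval $[\alpha,\beta]$ with
$\alpha<\beta$; it is compact because $h$ is continuous, monotone and onto. For
each $\sigma\in\R$, pick $c$ with $h(c)=\sigma$. Step 1 gives tables $q^\sigma$
and $\tilde q^\sigma$ with marginals $(\beta,c)$ and $(\alpha,c)$, both optimal
at $-(\tau,\sigma)$. They have the same multiplier $\lambda_\sigma$ in
\eqref{kkt}, since otherwise one table would exceed the other in all four
entries. Their rows $i=0$ have different sums, so
$q^\sigma_{0j}\ne\tilde q^\sigma_{0j}$ for some $j$, and $g$ takes the value
$\lambda_\sigma+j\sigma$ twice.

A monotone function takes only countably many values twice. Hence some
$\sigma_1<\sigma_2<\sigma_3$ share the same $j$ and the same
$\kappa=\lambda_\sigma+j\sigma$. For these three values of $\sigma$ and for
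$i=0,1$,
\[
g(q^\sigma_{ij})=\kappa+i\tau,\qquad
g(q^\sigma_{i,1-j})=\kappa+i\tau+(1-2j)\sigma .
\]
By the second equation, $q^\sigma_{i,1-j}$ is strictly monotone in $\sigma$. The
row sums, $1-\beta$ and $\beta$, are fixed, so $q^\sigma_{ij}$ is strictly
monotone too. By the first equation, $g$ is then constant near
$q^{\sigma_2}_{0j}$ and near $q^{\sigma_2}_{1j}$. Moving a small mass $\eta>0$
from the former entry to the latter preserves \eqref{kkt} and raises the first
marginal to $\beta+\eta$. By (iii), $h(\beta+\eta)=\tau$, which contradicts the
definition of $\beta$. \qed

\subsection{Proof of Corollary \ref{cordiff}}\label{proofdiff}

The identity $p^*=\G q^*$ implies (iii), hence (i). Conversely, if the
generators are proportionate, Lemma \ref{lemties} makes the optimal plays of the
example game unique for every $m$, and the last sentence of Theorem
\ref{thmmain} gives the identity. \qed

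\end{document}
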